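\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\DM}{\mathcal{DM}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Short-Term Investments, Stable Jumps,\\ and Indices of Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heller and Schreiber (2020) derived indices of risk and of risk aversion for short-term returns driven by Brownian motion. We characterize the sets of returns on which such a system of indices exists. A return is any family of gambles whose expected absolute value vanishes with the horizon. Agents have smooth concave utilities with bounded marginal utility; the bound can be dropped when losses are suitably bounded. One index ranks the agents by both risk premium and capital allocation if and only if the returns are locally stable, with a common exponent $p\in(1,2]$ and a common skewness. The agents then also share a ranking of the returns in each of three decision problems. The case $p=2$ contains the Brownian result, under a uniform integrability assumption without which that result fails. The cases $p<2$ contain pure-jump processes, for which a fractional derivative of utility replaces the Arrow--Pratt coefficient and $\sigma^p/\mu$ replaces the variance-to-mean index.
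\end{abstract}

\section{Introduction}

An index of risk is most useful when investors with different utilities agree with it. The main theorem of Heller and Schreiber (2020), henceforth HS, describes such agreement for short-term returns of the form $dg_t=\mu_t\,dt+\sigma_t\,dW_t$. Returns are ranked by $\sigma_0$ for the risk premium, by $\sigma_0^2/\mu_0$ for capital allocation, and by $\sigma_0/\mu_0$ for the optimal certainty equivalent. In all three problems, agents are ranked by the Arrow--Pratt coefficient. HS also exhibit compound Poisson returns on which agents disagree, and infer that their result requires the absence of jumps.

We ask on which sets of returns a theorem of this form holds, without fixing either the indices or the kind of process in advance. The Brownian case turns out to be one member of a family indexed by the stable laws with a finite mean. The other members contain pure-jump processes, and there are no cases outside this family.

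\paragraph{Brief Description of the Model}
A short-term return is a family of gambles $(g_t)$ with $\E|g_t|\to0$ as the horizon $t$ tends to zero. It need not come from a semimartingale or have a finite variance. The decision problems are those of HS and, as there, decisions are compared to leading order in $t$. To keep expected utility finite, we consider all risk-averse agents with twice continuously differentiable utilities and bounded marginal utility. The bound is not needed in the main theorem if losses are bounded, both per unit of the asset and at the scale at which agents invest.

\paragraph{Summary of Results}
Theorem~\ref{thm:main} shows that one risk-aversion index is consistent with both the risk premium and capital allocation if and only if all the returns under consideration are \emph{locally stable} of the same type. Local stability is an explicit condition on tails. A type consists of an exponent $p\in(1,2]$ and, when $p<2$, a skewness parameter. The risk-aversion index must then be, up to a monotone transformation, an Arrow--Pratt coefficient of order $p$. Moreover, each of the three problems has a consistent risk index, given by a formula that is the same for every type. Thus a common ranking of the agents forces the agents to agree about the returns.

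For processes driven by stable noise that satisfy a continuity and integrability assumption, the risk indices reduce to $\sigma_0$, $\sigma_0^p/\mu_0$, and $\sigma_0/\mu_0$ (Corollary~\ref{cor:local}). For $p=2$ this is the theorem of HS with a uniform integrability hypothesis added. Appendix~\ref{app:example} shows that some such hypothesis is necessary.

Theorem~\ref{thm:agree} gives two converses that concern only agreement about returns. First, no return can be added to a locally stable class without creating disagreement about risk premia or capital allocations. Second, agents agree about capital allocation among the returns $\mu t+\sigma X_t$ built from a L\'evy martingale $X$ only when $X$ is Brownian or stable.

\paragraph{Related Literature and Contribution}
HS is the closest work. We take from it the decision functions, the notion of consistency, and the observation that indices exist when decisions factor into a term for the agent and a term for the gamble. Schreiber (2016) treats acceptance and rejection for diffusions, and Shorrer (2014) treats them for small bounded gambles. For fixed gambles, Gollier (1995) characterizes the changes in risk that reduce every risk-averse agent's demand.

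Pratt (1964) and Samuelson (1970) give sufficient conditions under which two moments govern decisions about small risks. Recently, Ewald (2026) showed by example that the Arrow--Pratt approximation can fail for vanishing risks, and derived expansions of the risk premium for Wiener functionals. Our condition is necessary as well as sufficient, and it identifies the cases in which another coefficient takes the place of the Arrow--Pratt one.

Stable laws entered portfolio theory with Fama (1965) and Samuelson (1967); see Framstad (2013) for fund separation with stable noise. Within a single location--scale family, agreement on $\sigma$ and on $\sigma/\mu$ is classical (see Meyer, 1987), and we do not claim it as new. Our contribution is the characterization, together with the extension of all four parts of the HS theorem to every locally stable class.

Several tools are borrowed. The normalized tail measures and the scaling argument are modeled on the theory of domains of attraction (Feller, 1971, Chapter XVII). One of our indices is defined as a break-even scale, in the manner of Aumann and Serrano (2008) and Foster and Hart (2009). Lemma~\ref{lem:ito} adapts the short-time argument of Bentata and Cont (2012, Theorem 2.1) to jumps with infinite variance.

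\paragraph{Structure}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:stable} describes the benchmark of stable noise. Section~\ref{sec:main} states the main result and its converses. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:example} contains the example on integrability, and Appendix~\ref{app:proofs} contains the proofs.

\section{Model}\label{sec:model}

An \emph{agent} is a pair $a=(u,w)$, where $w\in\R$ is wealth and $u:\R\to\R$ is twice continuously differentiable with $u'>0$ and $u''<0$. We write $\DM$ for the set of agents and $\DM_b$ for the subset with bounded $u'$. A \emph{gamble} is an integrable random variable $g$ with $\E g>0$ and $\PP(g<0)>0$. Limits in $t$ are taken as $t\downarrow0$, and $F\sim F'$ means $F/F'\to1$.

\subsection{Decision Functions}

\begin{enumerate}
\item The \emph{risk premium} $f_{RP}(a,g)<0$ solves $\E u(w+g)=u(w+\E g+f_{RP})$.
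\item The \emph{capital allocation} $f_{CA}(a,g)$ maximizes $\E u(w+\alpha g)$ over $\alpha\ge0$. It is $\infty$ if there is no maximizer.
\item The \emph{optimal certainty equivalent} $f_{CE}(a,g)$ solves $u(w+f_{CE})=\E u(w+f_{CA}\,g)$. It is $\infty$ if $f_{CA}=\infty$.
\item The \emph{acceptance function} $f_{AR}(a,g)$ is $1$ if $\E u(w+g)\ge u(w)$, and $0$ otherwise.
\end{enumerate}

\subsection{Risk Indices}

Since variances may be infinite, we use the truncated moment
\[
V(X)=\E\min(X^2,|X|).
\]
For a gamble $g$, let $R(g)$ be the solution $r>0$ of
\begin{equation}\label{eq:R}
\E\min(g^2/r,|g|)=\E g,\qquad\text{or equivalently}\qquad V(g/r)=\E[g/r].
\end{equation}
As $r$ grows, $\E\min(g^2/r,|g|)$ falls continuously from $\E|g|$ to $0$, and it falls strictly once it is below $\E|g|$. Because $0<\E g<\E|g|$, the solution exists and is unique. Also $R(\lambda g)=\lambda R(g)$ for $\lambda>0$. Our three risk indices are
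\[
Q_{RP}(g)=V(g-\E g),\qquad Q_{CA}(g)=R(g),\qquad Q_{CE}(g)=\frac{R(g)}{\E g}.
\]
When the truncation does not bind, they equal the variance, $\E[g^2]/\E g$, and $\E[g^2]/(\E g)^2$.

\subsection{Risk-Aversion Indices}

A \emph{type} $\theta$ is either a pair $(p,\beta)\in(1,2)\times[0,1]$ or the symbol $2$, for which we set $p=2$. Let $\kappa_2=\delta_0$ be the unit mass at zero. For $\theta=(p,\beta)$, let $\kappa_\theta$ be the measure with density
\[
k_\theta(y)=(2-p)\,|y|^{1-p}\bigl(\beta\one_{y>0}+(1-\beta)\one_{y<0}\bigr).
\]
Each $\kappa_\theta$ gives mass one to $[-1,1]$. The \emph{Arrow--Pratt coefficient of type $\theta$} is
\[
\rho_\theta(u,w)=\int\frac{-u''(w+y)}{u'(w)}\,\kappa_\theta(dy).
\]
Thus $\rho_2=-u''(w)/u'(w)$. For $p<2$, the second derivative is replaced by a weighted sum of the two one-sided fractional derivatives of order $p$. The coefficient is positive and finite on $\DM_b$. We call $\theta$ \emph{upward} if $\theta=2$ or $\beta=1$. In that case $\rho_\theta$ depends only on the restriction of $u$ to $[w,\infty)$, and it is finite on all of $\DM$.

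\section{Returns Driven by Stable Noise}\label{sec:stable}

\subsection{Result}

Let $L^\theta$ be a standard Brownian motion if $\theta=2$. If $\theta=(p,\beta)$, let $L^\theta$ be the mean-zero $p$-stable L\'evy process with L\'evy measure $(p-1)k_\theta(x)x^{-2}dx$. Let $\Gamma_\theta$ be the set of processes
\[
g_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dL^\theta_s,
\]
with $\mu$ and $\sigma$ predictable and locally bounded, that satisfy the following for some $t_0>0$.
\begin{enumerate}
\item[(A1)] $\mu_t\to\mu_0$ and $\sigma_t\to\sigma_0$ in probability, where $\mu_0,\sigma_0>0$ are constants.
\item[(A2)] The stochastic integral is a martingale on $[0,t_0]$.
\item[(A3)] The variables $|\mu_t|+|\sigma_t|^p(1+|g_{t-}|)^{1-p}$, $0<t\le t_0$, are uniformly integrable.
\end{enumerate}
For $\theta=2$, the assumptions of HS imply all of these conditions except (A3).

\begin{claim}\label{claim:stable}
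Let $g\in\Gamma_\theta$. Suppose that $a\in\DM_b$, or that $a\in\DM$ and $g$ is bounded from below. With $\rho=\rho_\theta(a)$,
\begin{gather*}
f_{RP}(a,g_t)\sim-\frac{\rho\,\sigma_0^p}{p}\,t,\qquad
f_{CA}(a,g_t)\to\Bigl(\frac{\mu_0}{\rho\,\sigma_0^p}\Bigr)^{1/(p-1)},\\
f_{CE}(a,g_t)\sim\frac{p-1}{p}\,\rho^{-1/(p-1)}\Bigl(\frac{\mu_0}{\sigma_0}\Bigr)^{p/(p-1)}t .
\end{gather*}
\end{claim}

Appendix~\ref{app:claim} derives the claim from the main theorem.

\subsection{Discussion}

\paragraph{Examples}
Constant positive coefficients satisfy (A1)--(A3). So does the return $g=P-P_0$ on a price with $dP_t=P_{t-}(\mu\,dt+\sigma\,dL^\theta_t)$ and $P_0,\mu,\sigma>0$. Indeed, the stochastic exponential of a L\'evy martingale is a martingale (Cont and Tankov, 2004, Proposition 8.23). Hence $P$ is of class (D) on $[0,1]$, which gives (A2). The variable in (A3) is at most a constant times $1+|P_{t-}|$, which gives (A3). If $\beta=1$, the price is positive. We then have a pure-jump return that is bounded from below, and Claim~\ref{claim:stable} applies to every agent in $\DM$.

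\paragraph{Dependence on the Exponent}
Each expression in Claim~\ref{claim:stable} factors into a term for the agent and a term for the return, so agents agree within a type. The ranking for capital allocation varies across types. Compare $(\mu_0,\sigma_0)=(1,1)$ with $(\mu_0,\sigma_0)=(10,4)$. At short horizons, agents buy more of the first asset when $p=2$, and more of the second when $p=3/2$.

\section{Short-Term Investments in General Gambles}\label{sec:main}

\subsection{Locally Stable Returns}

A \emph{short-term return} is a family $g=(g_t)$ of gambles, defined for all small $t>0$, with $\E|g_t|\to0$. It has \emph{bounded losses} if there is a constant $M$ such that $g_t\ge-M$ and $g_t/R(g_t)\ge-M$ for all small $t$.

For an integrable $X$ that is not almost surely zero, set
\[
T_X(y)=\begin{cases}\E\bigl[\,|X|\one_{X>y}\bigr],&y>0,\\[2pt] \E\bigl[\,|X|\one_{X<y}\bigr],&y<0.\end{cases}
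\]
By Fubini's theorem, $\int_{-1}^1T_X(y)\,dy=V(X)$. The \emph{profile} of $X$ is the measure $\kappa[X]$ with density $T_X/V(X)$. Convergence of measures always means vague convergence, that is, convergence of the integrals of continuous functions with compact support.

\begin{defn}
A short-term return $g$ is \emph{locally stable of type $\theta$}, written $g\in\cS_\theta$, if
\begin{equation}\label{eq:LS}
\kappa[g_t-\E g_t]\to\kappa_\theta\qquad\text{and}\qquad\kappa[g_t/R(g_t)]\to\kappa_\theta .
\end{equation}
\end{defn}

The first condition concerns one unit of the asset. The second concerns a position of the size that agents choose. The classes $\cS_\theta$ are pairwise disjoint.

Since $T_X$ is monotone on each half-line and profiles give mass one to $[-1,1]$, the convergence $\kappa[X_t]\to\kappa_\theta$ has an elementary form. For $p<2$ it says that $T_{X_t}(y)/V(X_t)\to k_\theta(y)$ for all $y\ne0$. For $p=2$ it is the Lindeberg-type condition
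\[
\E\bigl[\,|X_t|\one_{|X_t|>\varepsilon}\bigr]=o\bigl(V(X_t)\bigr)\qquad\text{for all }\varepsilon>0.
\]

\subsection{Adapted Definitions}

For functions of $t$ with values in $(-\infty,\infty]$, write $F\ll F'$ if there is $\varepsilon>0$ such that $F(t)+\varepsilon|F(t)|<F'(t)$ for all small $t$. For finite positive functions this means $\liminf F'/F>1$, and for negative functions it means $\liminf F/F'>1$. It is the relation used by HS whenever the ratio converges, as they assume it does.

\begin{defn}
Let $A$ be a set of agents, $D$ a set of short-term returns, and $f$ a decision function. A risk index $Q$ is \emph{consistent} with $f$ over $A\times D$ if, for all $a\in A$ and $g,g'\in D$,
\[
Q(g'_t)\ll Q(g_t)\iff f(a,g_t)\ll f(a,g'_t).
\]
A risk-aversion index $\phi:A\to\R$ is \emph{consistent} with $f$ over $A\times D$ if, for all $a,a'\in A$ and $g\in D$,
\[
\phi(a)>\phi(a')\iff f(a,g_t)\ll f(a',g_t).
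\]
\end{defn}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let $D$ be a nonempty set of short-term returns. Suppose that $A=\DM_b$, or that $A=\DM$ and every return in $D$ has bounded losses. The following are equivalent.
\begin{enumerate}
\item[(a)] Some risk-aversion index is consistent with both $f_{RP}$ and $f_{CA}$ over $A\times D$.
\item[(b)] $D\subseteq\cS_\theta$ for some type $\theta$.
\end{enumerate}
Suppose that they hold. Then $\theta$ is unique, and it is upward if $A=\DM$. For all $a\in A$ and $g\in D$, with $\rho=\rho_\theta(a)$,
\begin{equation}\label{eq:main}
\begin{gathered}
f_{RP}(a,g_t)\sim-\frac{\rho}{p}\,Q_{RP}(g_t),\qquad
f_{CA}(a,g_t)\sim\frac{\rho^{-1/(p-1)}}{Q_{CA}(g_t)},\\
f_{CE}(a,g_t)\sim\frac{p-1}{p}\cdot\frac{\rho^{-1/(p-1)}}{Q_{CE}(g_t)}.
\end{gathered}
\end{equation}
Consequently, over $A\times D$:
\begin{enumerate}
\item $Q_{RP}$ is consistent with $f_{RP}$.
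\item $Q_{CA}$ is consistent with $f_{CA}$.
\item $Q_{CE}$ is consistent with $f_{CE}$.
\item $\rho_\theta$ is consistent with $f_{RP}$, $f_{CA}$, and $f_{CE}$, and every index as in (a) is a strictly increasing transformation of $\rho_\theta$.
\end{enumerate}
\end{thm}

\begin{proof}[Sketch of proof (see Appendix~\ref{app:main} for the full argument)]
Describe an agent by the function $h(y)=-u''(w+y)/u'(w)$. The first-order condition for capital allocation is linear in $h$. To leading order, so is the risk premium. Both are expressed through profiles, and passing to the limit in \eqref{eq:LS} gives \eqref{eq:main}.

For the converse, note that profiles lie in a compact set. Two distinct limit points would order some pair of agents in opposite ways, and this is incompatible with an index for the risk premium. Hence the profiles of $g_t-\E g_t$ converge. Next, changing the unit of money in two agents' utilities rescales their allocations by the same factor, and so preserves their order. If the same index governs risk premia, the limiting profile must be homogeneous under dilations. This leaves only the measures $\kappa_\theta$. Finally, perturbing one agent's utility in the first-order condition identifies the profile at the scale of investment.
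\end{proof}

\begin{rem}[on returns that are not semimartingales]
Let $Z$ have mean zero and variance one, and let $g_t$ have the law of $m_t+s_tZ$, where $0<s_t\to0$ and $0<\eta_t=m_t/s_t\to0$. Both $s_tZ$ and $\eta_t(\eta_t+Z)$ satisfy the Lindeberg condition. The latter has the law of a positive multiple of $g_t$, and its truncated moment is asymptotic to its mean $\eta_t^2$. By Lemma~\ref{lem:scale} below, $g\in\cS_2$. This covers $\mu t+\sigma B^H_t$, with $\mu,\sigma>0$, for a fractional Brownian motion of any Hurst index $H\in(0,1)$.
\end{rem}

\subsection{Local Indices and Acceptance/Rejection}

On $\Gamma_\theta$ the risk indices can be replaced by numbers. A \emph{local index} $q:D\to\R$ is consistent with $f$ if $q(g)>q(g')\iff f(a,g_t)\ll f(a,g'_t)$ for all $a\in A$ and $g,g'\in D$. It is \emph{weakly consistent} if $q(g)>q(g')$ implies, for each $a\in A$, that $f(a,g_t)\le f(a,g'_t)$ for all small $t$. Weak consistency of a risk-aversion index is defined in the same way, with the roles of agents and returns exchanged.

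\begin{cor}\label{cor:local}
For every type, $\Gamma_\theta\subseteq\cS_\theta$. The following hold over $\DM_b\times\Gamma_\theta$. They also hold for all agents in $\DM$ over the processes in $\Gamma_\theta$ that are bounded from below.
\begin{enumerate}
\item The local indices $\sigma_0$, $\sigma_0^p/\mu_0$, and $\sigma_0/\mu_0$ are consistent with $f_{RP}$, $f_{CA}$, and $f_{CE}$, respectively, and $\rho_\theta$ is consistent with all three.
\item Both $\sigma_0^p/\mu_0$ and $\rho_\theta$ are weakly consistent with $f_{AR}$.
\end{enumerate}
\end{cor}

\subsection{Larger Domains and Other Jumps}

One might hope to cover more returns by giving up the risk-aversion index. Say that \emph{agents agree on $f$ over $D$} if, for all $g,g'\in D$, the relation $f(a,g_t)\ll f(a,g'_t)$ holds either for every $a\in\DM_b$ or for none. Agreement is necessary for any risk index to be consistent over $\DM_b\times D$.

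\begin{thm}\label{thm:agree}\leavevmode
\begin{enumerate}
\item Let $g$ be a short-term return. Agents agree on both $f_{RP}$ and $f_{CA}$ over $\cS_\theta\cup\{g\}$ if and only if $g\in\cS_\theta$.
\item Let $X$ be a L\'evy martingale that is not identically zero. Let $D_X$ consist of those processes $\mu t+\sigma X_t$, with $\mu,\sigma>0$, that are short-term returns. Agents agree on $f_{CA}$ over $D_X$ if and only if $X$ has the law of a positive multiple of some $L^\theta$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:agree}. Part 2 explains the compound Poisson example of HS in general terms: disagreement arises from every L\'evy martingale that is neither Brownian nor stable. This includes the sum of a Brownian motion and an independent stable jump process, although agents agree under either summand alone.

\section{Conclusion}\label{sec:conclusion}

For agents with bounded marginal utility, the sets of short-term returns that admit a risk index for each of the three problems and one common risk-aversion index are exactly the subsets of the classes $\cS_\theta$. The property behind these indices is that the tails look the same at every scale. Brownian noise has this property, and so does stable noise with jumps.

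The analysis has three limits. It concerns a position chosen once, and it does not resolve ties at leading order. The necessity arguments use the whole of $\DM_b$, so a parametric family of utilities may admit indices on other domains. Finally, Theorem~\ref{thm:agree} does not list every domain on which agents agree in a single problem.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aumann, R. J., and R. Serrano (2008). An economic index of riskiness. \emph{Journal of Political Economy} 116, 810--836.

Bentata, A., and R. Cont (2012). Short-time asymptotics for marginal distributions of semimartingales. arXiv:1202.1302.

Cont, R., and P. Tankov (2004). \emph{Financial Modelling with Jump Processes}. Chapman \& Hall/CRC.

Ewald, C. O. (2026). Risk aversion in the small and in the large: Beyond Arrow--Pratt. A Wiener chaos hierarchy of dynamic risk premia. arXiv:2607.23161.

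Fama, E. F. (1965). Portfolio analysis in a stable Paretian market. \emph{Management Science} 11, 404--419.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Foster, D. P., and S. Hart (2009). An operational measure of riskiness. \emph{Journal of Political Economy} 117, 785--814.

Framstad, N. C. (2013). Ross-type dynamic portfolio separation (almost) without It\^o stochastic calculus. Memorandum 21/2013, University of Oslo.

Gollier, C. (1995). The comparative statics of changes in risk revisited. \emph{Journal of Economic Theory} 66, 522--535.

Heller, Y., and A. Schreiber (2020). Short-term investments and indices of risk. \emph{Theoretical Economics} 15, 891--921. arXiv:2005.06576.

Meyer, J. (1987). Two-moment decision models and expected utility maximization. \emph{American Economic Review} 77, 421--430.

Pratt, J. W. (1964). Risk aversion in the small and in the large. \emph{Econometrica} 32, 122--136.

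Samuelson, P. A. (1967). Efficient portfolio selection for Pareto--L\'evy investments. \emph{Journal of Financial and Quantitative Analysis} 2, 107--122.

Samuelson, P. A. (1970). The fundamental approximation theorem of portfolio analysis in terms of means, variances and higher moments. \emph{Review of Economic Studies} 37, 537--542.

Schreiber, A. (2016). Comparing local risks by acceptance and rejection. \emph{Mathematical Finance} 26, 412--430.

Shorrer, R. I. (2014). Consistent indices. Working paper.

\endgroup

\appendix

\section{The Role of Uniform Integrability}\label{app:example}

The class $\Gamma$ of HS (Section 4.1 of the arXiv version) consists of the Brownian It\^o processes that are bounded from below and have continuous adapted coefficients with $\mu_0,\sigma_0>0$, $\sigma_t\ge0$, and $\E\int_0^t(|\mu_s|+\sigma_s^2)\,ds<\infty$. Their proof passes from an almost sure limit to a limit of expectations. These assumptions do not justify that step.

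\begin{claim}
No local index is consistent with $f_{RP}$ over $\DM\times\Gamma$.
\end{claim}

\begin{proof}
Let $b^{(\sigma)}_t=\exp\bigl((1-\sigma^2/2)t+\sigma W_t\bigr)-1$ for $\sigma>0$. This process lies in both $\Gamma$ and $\Gamma_2$. Set $Y_0=0$ and
\[
Y_t=\frac{(W_t-t^{1/4})^+}{\E(W_t-t^{1/4})^+},\qquad g_t=b^{(1)}_t+\int_0^tY_s\,ds .
\]
Let $B_t$ be the event that $Y_s>0$ for some $s\le t$. With $t_k=2^{-k}t$, Doob's inequality for $W^8$ gives
\[
\PP(B_t)\le\sum_{k\ge0}\PP\Bigl(\max_{s\le t_k}W_s>t_{k+1}^{1/4}\Bigr)\le\sum_{k\ge0}\frac{105\,t_k^4}{t_{k+1}^2}=560\,t^2 .
\]
So almost every path of $Y$ vanishes near zero, and $Y$ is continuous. Since $Y\ge0$ and $\E Y_t=1$ for $t>0$, we have $g\in\Gamma$ and $\E g_t=\E b_t^{(1)}+t$.

Take $u(x)=-e^{-rx}$ and $w=0$. Then $0\le\E u(g_t)-\E u(b^{(1)}_t)\le e^r\,\PP(B_t)=o(t)$. The certainty equivalents of $g_t$ and $b_t^{(1)}$ therefore differ by $o(t)$, while their means differ by $t$. Claim~\ref{claim:stable}, applied to $b^{(1)}$ and $b^{(2)}$, yields
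\[
f_{RP}(a,g_t)\sim-(r/2+1)\,t,\qquad f_{RP}(a,b^{(2)}_t)\sim-2r\,t .
\]
Agents with $r<2/3$ and agents with $r>2/3$ rank these two returns in opposite ways.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Preliminary Lemmas}

Write $\kappa(h)=\int h\,d\kappa$. Let $\cC$ be the space of continuous integrable functions on $\R$, with norm
\[
\|h\|=\max_{[-1,1]}|h|+\int|h(y)|\,dy .
\]
Functions with compact support are dense in $\cC$. For $\lambda>0$ put $S_\lambda h(y)=\lambda h(\lambda y)$. Then $S_\lambda S_s=S_{\lambda s}$, and $\|S_\lambda h\|\le\|h\|$ for $\lambda\le1$. For fixed $h\in\cC$, the maps $\lambda\mapsto S_\lambda h$ and $m\mapsto h(m+\cdot)$ are continuous in norm.

Let $\cH$ be the set of strictly positive $h\in\cC$ with $\int_0^\infty h\le1$. It spans $\cC$, and it is preserved by each $S_\lambda$ and by multiplication by constants in $(0,1]$. The \emph{curvature} of $(u,w)\in\DM_b$ is $h(y)=-u''(w+y)/u'(w)$, which lies in $\cH$. Conversely, each $h\in\cH$ is the curvature of the agent in $\DM_b$ with $w=0$, $u(0)=0$, and $u'(x)=1-\int_0^xh$. We denote that agent by $h$ as well. Fix once and for all $h_0\in\cH$ with $\int_0^\infty h_0=1$.

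Let $\tau[X]=V(X)\,\kappa[X]$ be the measure with density $T_X$, and let $\psi_h(x)=x\int_0^xh$. For $h\in\cC$, or for Borel $h\ge0$, Fubini's theorem and a change of variables give
\begin{equation}\label{eq:tau}
\tau[X](h)=\E\psi_h(X),\qquad\tau[\lambda X](h)=\lambda\,\tau[X](S_\lambda h),\qquad\kappa_\theta(S_\lambda h)=\lambda^{p-1}\kappa_\theta(h).
\end{equation}

Let $\cK$ be the set of measures $\kappa$ with $\kappa([-1,1])=1$ whose restriction to $\R\setminus\{0\}$ has a density at most $\max(1,1/|y|)$. It contains each $\kappa_\theta$. It also contains every profile, because monotonicity gives $\min(|y|,1)\,T_X(y)\le V(X)$. For $\kappa\in\cK$ define
\[
\bar\kappa(h)=\int_0^1\kappa(S_sh)\,ds .
\]

\begin{lem}\label{lem:compact}
The set $\cK$ is compact and metrizable. For $h\in\cC$, both $\kappa(h)$ and $\bar\kappa(h)$ are continuous in $\kappa\in\cK$ and are at most $\|h\|$ in absolute value. For $h\in\cH$, both are at least $\frac12\min_{[-1,1]}h>0$. Moreover,
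\begin{equation}\label{eq:invert}
\kappa(h)=\frac{d}{dr}\Bigl[r\,\bar\kappa(S_rh)\Bigr]_{r=1}\qquad(h\in\cC).
\end{equation}
\end{lem}

\begin{proof}
Measures in $\cK$ have uniformly bounded mass on each compact set, so $\cK$ is relatively compact in the vague topology, which is metrizable. The density bound passes to limits. A limit therefore has no atoms at $\pm1$, and gives mass one to $[-1,1]$. Thus $\cK$ is closed.

The bound $|\kappa(h)|\le\|h\|$ follows from the definition of $\cK$. It extends the continuity of $\kappa\mapsto\kappa(h)$ from compactly supported $h$ to all of $\cC$. The corresponding statements for $\bar\kappa$ follow from $\|S_sh\|\le\|h\|$ and dominated convergence. The lower bounds follow from $\kappa(S_sh)\ge s\min_{[-1,1]}h$ for $s\le1$. Finally, $r\bar\kappa(S_rh)=\int_0^r\kappa(S_sh)\,ds$, and the integrand is continuous.
\end{proof}

\begin{lem}\label{lem:decisions}
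Let $a=(u,w)\in\DM_b$ have curvature $h$.
\begin{enumerate}
\item[(i)] For integrable $X\neq0$ and $\alpha>0$,
\begin{equation}\label{eq:foc}
\frac{d}{d\alpha}\E u(w+\alpha X)=u'(w)\bigl(\E X-\tau[X](S_\alpha h)\bigr).
\end{equation}
The function $\alpha\mapsto\tau[X](S_\alpha h)$ is continuous, strictly increasing, and tends to $0$ as $\alpha\downarrow0$. If $X$ is a gamble, then $f_{CA}(S_\lambda h,X)=f_{CA}(h,X)/\lambda$ and $0<f_{CA}(h_0,X)<\infty$.
\item[(ii)] Let $g$ be a short-term return, $\xi_t=g_t-\E g_t$, and $\kappa_t=\kappa[\xi_t]$. Then $f_{RP}(a,g_t)\to0$ and $f_{RP}(a,g_t)\sim-V(\xi_t)\,\bar\kappa_t(h)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $u'$ is bounded, we may differentiate under the expectation. Then \eqref{eq:foc} follows from $u'(w+x)=u'(w)(1-\int_0^xh)$ and
\[
\tau[X](S_\alpha h)=\E\Bigl[X\int_0^{\alpha X}h\Bigr].
\]
This expression has the stated properties in $\alpha$. So for a gamble, $f_{CA}$ is the unique zero of \eqref{eq:foc}, or $\infty$ if there is none. The scaling identity follows. For $h=h_0$, the expression tends to $\E X^++\E X^-\int_{-\infty}^0h_0>\E X$ as $\alpha\to\infty$, so a zero exists.

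(ii) Let $m_t=\E g_t$ and $\tilde h_t=h(m_t+\cdot)$. For every $x$,
\[
u(w+m_t+x)-u(w+m_t)=x\,u'(w+m_t)-u'(w)\int_0^1x\int_0^{sx}\tilde h_t(y)\,dy\,ds .
\]
Put $x=\xi_t$ and take expectations:
\[
u(w+m_t)-u(w+m_t+f_{RP})=u'(w)\,V(\xi_t)\,\bar\kappa_t(\tilde h_t).
\]
Since $m_t\to0$, we have $\|\tilde h_t-h\|\to0$. The bounds in Lemma~\ref{lem:compact} then give $\bar\kappa_t(\tilde h_t)\sim\bar\kappa_t(h)$. Also $V(\xi_t)\le2\E|g_t|\to0$. Hence the right side tends to zero, and so $f_{RP}\to0$. By the mean value theorem, the left side is asymptotic to $-u'(w)f_{RP}$.
\end{proof}

\begin{lem}\label{lem:scale}
Suppose that $\kappa[Y_t]\to\kappa_\theta$.
\begin{enumerate}
\item[(i)] If $\lambda_t\to\lambda\in(0,\infty)$, then $V(\lambda_tY_t)/V(Y_t)\to\lambda^p$ and $\kappa[\lambda_tY_t]\to\kappa_\theta$.
\item[(ii)] If $\E Y_t/V(Y_t)\to\ell\in(0,\infty)$, then $Y_t$ is a gamble for small $t$, $R(Y_t)\to\ell^{-1/(p-1)}$, and $\kappa[Y_t/R(Y_t)]\to\kappa_\theta$.
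\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{eq:tau} and the density bound,
\[
\frac{V(\lambda_tY_t)}{V(Y_t)}=\lambda_t^2\,\kappa[Y_t]\bigl([-1/\lambda_t,1/\lambda_t]\bigr)\to\lambda^2\lambda^{p-2}.
\]
For $h\in\cC$, Lemma~\ref{lem:compact} and \eqref{eq:tau} now give
\[
\kappa[\lambda_tY_t](h)=\frac{\lambda_tV(Y_t)}{V(\lambda_tY_t)}\,\kappa[Y_t](S_{\lambda_t}h)\to\lambda^{1-p}\kappa_\theta(S_\lambda h)=\kappa_\theta(h).
\]

(ii) For each $r>0$, part (i) gives
\[
\frac{\E\min(Y_t^2/r,|Y_t|)}{\E Y_t}=\frac{rV(Y_t/r)}{\E Y_t}\to\frac{r^{1-p}}{\ell}.
\]
Taking $r$ small shows that $\E|Y_t|>\E Y_t>0$ for small $t$, so $Y_t$ is a gamble. The left side is nonincreasing in $r$, and the limit decreases strictly through $1$ at $r=\ell^{-1/(p-1)}$. Hence $R(Y_t)$ converges to this value. Apply (i) with $\lambda_t=1/R(Y_t)$.
\end{proof}

The next lemma is a version of the usual uniqueness argument for linear utility.

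\begin{lem}\label{lem:linear}
Let $\ell,\ell'$ be linear functionals on $\cC$ that are strictly positive on $\cH$ and not proportional. Then there are $h,h'\in\cH$ with $\ell(h)>\ell(h')$ and $\ell'(h)<\ell'(h')$.
\end{lem}

\begin{proof}
Since $\cH$ spans $\cC$, the ratio $\ell/\ell'$ is not constant on $\cH$. So there are $h_1,h_2\in\cH$ and $c>0$ with $\ell(h_1)/\ell(h_2)>c>\ell'(h_1)/\ell'(h_2)$. Take $h=h_1/(1+c)$ and $h'=ch_2/(1+c)$.
\end{proof}

\begin{lem}\label{lem:homog}
Let $\kappa\in\cK$. Suppose that $\kappa(S_\lambda h)=c(\lambda)\kappa(h)$ for all $\lambda>0$ and $h\in\cC$, and that $c(2)>1$. Then $\kappa=\kappa_\theta$ for some type $\theta$.
\end{lem}

\begin{proof}
The hypothesis is an equality of measures: $\lambda\kappa(B/\lambda)=c(\lambda)\kappa(B)$ for bounded Borel sets $B$. Let $F(y)=\kappa([-y,y])$. Taking $B=[-1,1]$ gives $F(y)=y\,c(1/y)$, and so $\kappa(yB)=F(y)\kappa(B)$ for $y>0$. Thus $F$ is multiplicative and nondecreasing, with $F(1)=1$. It follows that $F(y)=y^q$ for some $q\ge0$. Since $c(2)=2^{1-q}>1$, we have $q<1$.

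If $q=0$, then $\kappa=\delta_0$. If $q>0$, then $\kappa$ has no atom at zero. With $\beta=\kappa((0,1])$, we get $\kappa((0,y])=\beta y^q$ and $\kappa([-y,0))=(1-\beta)y^q$. So $\kappa=\kappa_\theta$ with $\theta=(2-q,\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Steps 1 and 2 show that (b) implies \eqref{eq:main}. The relation $\ll$ between two functions of the same sign is unchanged when they are replaced by asymptotically equivalent ones. So \eqref{eq:main} implies the consistency statements 1--4, and in particular (a). Any two consistent risk-aversion indices induce the same order on $A$, and $\theta$ is unique because the classes are disjoint. Steps 3--5 show that (a) implies (b). They use only agents in $\DM_b$, and so cover both choices of $A$.

\paragraph{Step 1. The formulas for $a\in\DM_b$.}
Let $g\in\cS_\theta$, and let $a$ have curvature $h$, so that $\rho=\kappa_\theta(h)$. By \eqref{eq:tau}, $\bar\kappa_\theta(h)=\rho/p$. Lemmas~\ref{lem:compact} and~\ref{lem:decisions}(ii) give the formula for $f_{RP}$.

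Let $X_t=g_t/R(g_t)$. By \eqref{eq:R}, the number $e_t=1/Q_{CE}(g_t)$ equals both $\E X_t$ and $V(X_t)$. So \eqref{eq:foc} reads
\[
\frac{d}{d\alpha}\E u(w+\alpha X_t)=u'(w)\,e_t\,j_t(\alpha),\qquad j_t(\alpha)=1-\kappa[X_t](S_\alpha h).
\]
Each $j_t$ is continuous and strictly decreasing, and $j_t(\alpha)\to1-\rho\alpha^{p-1}$ by \eqref{eq:LS}. Hence for small $t$ it has a zero $\alpha_t$, and $\alpha_t\to\alpha^*=\rho^{-1/(p-1)}$. Since $f_{CA}(a,g_t)=\alpha_t/R(g_t)$, the formula for $f_{CA}$ follows.

By monotonicity, the functions $j_t$ are uniformly bounded on $(0,\alpha^*+1]$ for small $t$. Therefore
\begin{equation}\label{eq:CE}
\frac{u(w+f_{CE})-u(w)}{u'(w)\,e_t}=\int_0^{\alpha_t}j_t(\alpha)\,d\alpha\to\int_0^{\alpha^*}(1-\rho\alpha^{p-1})\,d\alpha=\frac{p-1}{p}\,\alpha^*.
\end{equation}
It remains to show that $e_t\to0$. For $\varepsilon>0$,
\[
\tau[X_t]([-\varepsilon,\varepsilon])\le\varepsilon\,\E|X_t|\le\varepsilon(1+V(X_t))=\varepsilon(1+e_t).
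\]
Dividing by $e_t$ and using \eqref{eq:LS} gives $\varepsilon^{2-p}\le\varepsilon\liminf(1+1/e_t)$. As $p>1$, letting $\varepsilon\downarrow0$ shows that $e_t\to0$. By \eqref{eq:CE}, $f_{CE}\to0$, so the left side of \eqref{eq:CE} is asymptotic to $f_{CE}/e_t$. This proves the third formula.

\paragraph{Step 2. The formulas for $a\in\DM$.}
Let $g\in\cS_\theta$ have bounded losses, with bound $M$. The profiles of $X_t$ vanish on $(-\infty,-M)$, and hence so does $\kappa_\theta$. Thus $\theta$ is upward and $\rho=\rho_\theta(a)$ is finite.

Put $\bar\alpha=\rho^{-1/(p-1)}+1$. By changing $u''$ to the left of $w-\bar\alpha M$, we obtain $\tilde a=(\tilde u,w)\in\DM_b$ with $\tilde u=u$ on $[w-\bar\alpha M,\infty)$. Then $\rho_\theta(\tilde a)=\rho$. The two agents assign the same expected utility and the same certainty equivalent to $g_t$, and to $\alpha X_t$ for $0\le\alpha\le\bar\alpha$. By Step 1, the optimal position of $\tilde a$ in $X_t$ lies in $(0,\bar\alpha)$ for small $t$. By strict concavity it is also the unique optimal position of $a$. So all three decisions of $a$ and $\tilde a$ coincide for small $t$, and \eqref{eq:main} holds for $a$.

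\paragraph{Step 3. The centered profiles have a common limit.}
Assume (a), with index $\phi$. For $g\in D$, let $\Lambda_g$ be the set of limit points of $\kappa[g_t-\E g_t]$ as $t\downarrow0$. It is nonempty by compactness. By Lemmas~\ref{lem:compact} and~\ref{lem:decisions}(ii), $f_{RP}(h,g_t)\ll f_{RP}(h',g_t)$ holds if and only if $\bar\kappa(h)>\bar\kappa(h')$ for every $\kappa\in\Lambda_g$. Let $\Lambda=\bigcup_{g\in D}\Lambda_g$. Consistency with $f_{RP}$ gives, for $h,h'\in\cH$,
\begin{equation}\label{eq:order}
\phi(h)>\phi(h')\iff\bar\kappa(h)>\bar\kappa(h')\text{ for every }\kappa\in\Lambda .
\end{equation}

Suppose that $\Lambda$ contains two distinct measures $\kappa,\kappa'$. They are not proportional, since both give mass one to $[-1,1]$. By \eqref{eq:invert}, neither are $\bar\kappa$ and $\bar\kappa'$. Lemma~\ref{lem:linear} provides $h,h'\in\cH$ with $\bar\kappa(h)>\bar\kappa(h')$ and $\bar\kappa'(h)<\bar\kappa'(h')$. By \eqref{eq:order}, $\phi(h)=\phi(h')$. The two strict inequalities persist when $h$ is replaced by $(1-\varepsilon)h$ for small $\varepsilon>0$. So $\phi((1-\varepsilon)h)=\phi(h')=\phi(h)$. But \eqref{eq:order} gives $\phi(h)>\phi((1-\varepsilon)h)$, a contradiction.

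Thus $\Lambda=\{\kappa\}$ for one measure $\kappa$, and $\kappa[g_t-\E g_t]\to\kappa$ for every $g\in D$.

\paragraph{Step 4. The limit is stable.}
Fix $\lambda>0$. By Lemma~\ref{lem:decisions}(i), applying $S_\lambda$ to two agents divides both of their allocations by $\lambda$. Consistency with $f_{CA}$ therefore gives
\[
\phi(h)>\phi(h')\iff\phi(S_\lambda h)>\phi(S_\lambda h').
\]
By \eqref{eq:order}, the functionals $\bar\kappa$ and $\bar\kappa\circ S_\lambda$ order $\cH$ in the same way. By Lemma~\ref{lem:linear}, $\bar\kappa\circ S_\lambda=c(\lambda)\bar\kappa$ for some constant $c(\lambda)$. Since $S_\lambda$ commutes with $S_r$, \eqref{eq:invert} gives $\kappa\circ S_\lambda=c(\lambda)\kappa$.

The agent $S_2h_0$ invests half of the finite positive amount invested by $h_0$. So $\phi(S_2h_0)>\phi(h_0)$, and hence $c(2)>1$. Lemma~\ref{lem:homog} yields $\kappa=\kappa_\theta$ for some $\theta$. This is the first condition in \eqref{eq:LS}. Since $\bar\kappa_\theta=\kappa_\theta/p$, \eqref{eq:order} becomes
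\begin{equation}\label{eq:order2}
\phi(h)>\phi(h')\iff\kappa_\theta(h)>\kappa_\theta(h').
\end{equation}

\paragraph{Step 5. The profile at the scale of investment.}
Fix $g\in D$, and let $Y_t=f_{CA}(h_0,g_t)\,g_t$. The first-order condition of $h_0$ is
\begin{equation}\label{eq:foc0}
\E Y_t=\tau[Y_t](h_0).
\end{equation}
By \eqref{eq:foc}, an agent $h\in\cH$ invests less than $h_0$ exactly when $\kappa[Y_t](h-h_0)>0$. The agent invests more, possibly an infinite amount, exactly when $\kappa[Y_t](h-h_0)<0$.

Let $\pi\in\cK$ be a limit point of $\kappa[Y_t]$, and suppose that $\pi\ne\kappa_\theta$. The two measures are linearly independent. So there is a continuous function $d$ with compact support such that
\[
\pi(d)\,\kappa_\theta(d)<0 .
\]
This inequality is preserved when $d$ is multiplied by any nonzero constant. We may therefore assume that $\int_0^\infty d\le0$ and $h_0+d>0$, so that $h=h_0+d\in\cH$.

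If $\kappa_\theta(d)>0$, then $\phi(h)>\phi(h_0)$ by \eqref{eq:order2}. So $h$ invests less than $h_0$ for all small $t$, which gives $\pi(d)\ge0$. If $\kappa_\theta(d)<0$, the same reasoning gives $\pi(d)\le0$. Both conclusions contradict the choice of $d$. Hence $\kappa[Y_t]\to\kappa_\theta$.

By \eqref{eq:foc0}, $\E Y_t/V(Y_t)\to\kappa_\theta(h_0)\in(0,\infty)$. Since $Y_t/R(Y_t)=g_t/R(g_t)$, Lemma~\ref{lem:scale}(ii) gives the second condition in \eqref{eq:LS}. Thus $D\subseteq\cS_\theta$. \qed

\subsection{Proof of Claim~\ref{claim:stable} and Corollary~\ref{cor:local}}\label{app:claim}

Let $X$ be a nonzero L\'evy martingale with Gaussian variance $v\ge0$ and L\'evy measure $\nu$. Since $X$ is integrable, $\int\min(x^2,|x|)\,\nu(dx)<\infty$. Define the measure $\pi_X$ by
\[
\pi_X(h)=v\,h(0)+\int\psi_h\,d\nu .
\]
It has mass $v$ at zero. Its density is $\int_{(y,\infty)}x\,\nu(dx)$ at $y>0$ and $\int_{(-\infty,y)}|x|\,\nu(dx)$ at $y<0$. So $\pi_X$ determines $v$ and $\nu$, and hence the law of $X$. Also $0<\pi_X([-1,1])<\infty$. Direct integration gives $\pi_{\sigma L^\theta}=\sigma^p\kappa_\theta$ for $\sigma>0$.

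\begin{lem}\label{lem:ito}
Suppose that $g_t=\mu_0t+\sigma_0X_t$ with $\mu_0,\sigma_0>0$, or that $X=L^\theta$ and $g\in\Gamma_\theta$. Then $\E|g_t|\to0$ and $\E g_t\sim\mu_0t$. For $Z_t=g_t$, and also for $Z_t=g_t-\E g_t$,
\[
V(Z_t)/t\to\pi_{\sigma_0X}([-1,1]),\qquad\tau[Z_t](h)/t\to\pi_{\sigma_0X}(h)\quad(h\in\cC).
\]
\end{lem}

\begin{proof}
In both cases $dg_t=\mu_t\,dt+\sigma_t\,dX_t$, the stochastic integral is a martingale, and $\E\int_0^{t_0}|\mu_s|\,ds<\infty$. So $g$ is of class (D) on $[0,t_0]$, and right-continuity gives $\E|g_t|\to0$. By uniform integrability, $\E\mu_t\to\mu_0$, and hence $\E g_t=\int_0^t\E\mu_s\,ds\sim\mu_0t$.

First let $h$ be smooth with compact support, and let $\psi=\psi_h$. Then $\psi'$ is bounded, $\psi''$ has compact support, $\psi(0)=\psi'(0)=0$, and $\psi''(0)=2h(0)$. Define
\[
\mathcal L(z,m,s)=m\psi'(z)+\tfrac12vs^2\psi''(z)+\int\bigl(\psi(z+sx)-\psi(z)-sx\psi'(z)\bigr)\,\nu(dx).
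\]
The integrand is bounded by a constant times $\min(s^2x^2,|sx|)$. So $\mathcal L$ is continuous, and it is bounded in $z$ for fixed $m$ and $s$. When $X=L^\theta$ we also have
\begin{equation}\label{eq:genbound}
|\mathcal L(z,m,s)|\le C\bigl(|m|+|s|^p(1+|z|)^{1-p}\bigr).
\end{equation}
For $p=2$ this holds because $\psi''$ has compact support. For $p<2$, write the integrand as $\int_0^{sx}(sx-y)\psi''(z+y)\,dy$ and integrate in $x$ first. This bounds the jump term by a constant times $|s|^p\int|\psi''(z+y)|\,|y|^{1-p}dy$. The last integral is $O((1+|z|)^{1-p})$, since $|y|^{1-p}$ is locally integrable and $\psi''$ is bounded with compact support.

In both cases, therefore, the variables $\mathcal L_t=\mathcal L(g_{t-},\mu_t,\sigma_t)$ are uniformly integrable. They converge in probability to $\mathcal L(0,\mu_0,\sigma_0)=\pi_{\sigma_0X}(h)$. By It\^o's formula, $\psi(g_t)-\int_0^t\mathcal L_s\,ds$ is a local martingale. It is of class (D), because $\psi$ is Lipschitz and $\E\int_0^{t_0}|\mathcal L_s|\,ds<\infty$. So it is a martingale, and
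\[
\frac{\tau[g_t](h)}{t}=\frac{\E\psi(g_t)}{t}=\frac1t\int_0^t\E\mathcal L_s\,ds\to\pi_{\sigma_0X}(h).
\]
The process $g_t-\E g_t$ has drift $\mu_t-\E\mu_t$ and differs from $g_t$ by a bounded function of time. The same argument applies to it, and gives the same limit because $\psi'(0)=0$.

Thus $\tau[Z_t]/t\to\pi_{\sigma_0X}$ vaguely. The limit has no atoms at $\pm1$, which gives the statement about $V(Z_t)$. The profiles $\kappa[Z_t]$ then converge, and Lemma~\ref{lem:compact} extends the convergence to all $h\in\cC$.
\end{proof}

Now let $g\in\Gamma_\theta$. By Lemma~\ref{lem:ito}, the profiles of $g_t$ and of $g_t-\E g_t$ both tend to $\kappa_\theta$, and $\E g_t/V(g_t)\to\mu_0/\sigma_0^p$. Lemma~\ref{lem:scale}(ii) shows that $g\in\cS_\theta$, with
\[
Q_{RP}(g_t)\sim\sigma_0^p\,t,\qquad Q_{CA}(g_t)\to\Bigl(\frac{\sigma_0^p}{\mu_0}\Bigr)^{1/(p-1)},\qquad Q_{CE}(g_t)\sim\frac1t\Bigl(\frac{\sigma_0}{\mu_0}\Bigr)^{p/(p-1)}.
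\]
Since $R(g_t)$ has a positive limit, $g$ has bounded losses whenever it is bounded from below. Substituting in \eqref{eq:main} proves Claim~\ref{claim:stable}, and part 1 of the corollary follows.

For part 2, let $q=\sigma_0^p/\mu_0$. An agent accepts $g_t$ exactly when $\E g_t+f_{RP}\ge0$, and
\[
(\E g_t+f_{RP})/t\to\mu_0(1-\rho q/p).
\]
So for small $t$ the agent accepts if $\rho q<p$ and rejects if $\rho q>p$. Given two distinct values of $\rho q$, either the larger exceeds $p$ or the smaller is below $p$. This gives both weak consistency statements. \qed

\subsection{Proof of Theorem~\ref{thm:agree}}\label{app:agree}

The ``if'' directions follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:local}.

\paragraph{Part 1.}
Suppose that agents agree on $f_{RP}$ and $f_{CA}$ over $\cS_\theta\cup\{g\}$. Let $b_t=t+L^\theta_t$ and $\rho_0=\kappa_\theta(h_0)$. By Appendix~\ref{app:claim}, $b\in\cS_\theta$, $Q_{RP}(b_t)\sim t$, and $R(b_t)\to1$. We compare $g$ with returns built from $b$.

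Let $s(t)=p\,|f_{RP}(h_0,g_t)|/\rho_0$, which is positive and tends to zero. For $c>0$, the return $t\mapsto b_{cs(t)}$ lies in $\cS_\theta$, and
\[
f_{RP}(a,b_{cs(t)})\sim-c\,\rho_\theta(a)\,s(t)/p\qquad(a\in\DM_b).
\]
In the order $\ll$, agent $h_0$ ranks this return below $g$ if $c>1$, and above $g$ if $c<1$. By agreement, so does every agent. Letting $c\to1$ from both sides gives
\begin{equation}\label{eq:sand1}
f_{RP}(a,g_t)\sim-\rho_\theta(a)\,s(t)/p\qquad(a\in\DM_b).
\end{equation}

Next let $r(t)=\rho_0^{-1/(p-1)}/f_{CA}(h_0,g_t)\in(0,\infty)$, and fix a metric on $\cK$. For each fixed $t$, Lemma~\ref{lem:scale}(i) gives $\kappa[r(t)L^\theta_z]\to\kappa_\theta$ as $z\downarrow0$. So we can choose $z(t)\in(0,t)$ such that $b'_t=r(t)\,b_{z(t)}$ satisfies $\E|b'_t|<t$ and $\kappa[b'_t-\E b'_t]$ is within distance $t$ of $\kappa_\theta$. Since $b'_t/R(b'_t)=b_{z(t)}/R(b_{z(t)})$, we have $b'\in\cS_\theta$ and $R(b'_t)\sim r(t)$. For $c>0$, Lemma~\ref{lem:scale}(i) shows that $cb'\in\cS_\theta$, and so
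\[
f_{CA}(a,cb'_t)\sim\frac{\rho_\theta(a)^{-1/(p-1)}}{c\,r(t)}\qquad(a\in\DM_b).
\]
Agent $h_0$ ranks $cb'$ below $g$ if $c>1$, and above $g$ if $c<1$. As before, agreement gives
\begin{equation}\label{eq:sand2}
f_{CA}(a,g_t)\sim\rho_\theta(a)^{-1/(p-1)}/r(t)\qquad(a\in\DM_b).
\end{equation}

By \eqref{eq:sand1} and \eqref{eq:sand2}, $\rho_\theta$ is consistent with $f_{RP}$ and $f_{CA}$ over $\DM_b\times(\cS_\theta\cup\{g\})$. By Theorem~\ref{thm:main}, the set $\cS_\theta\cup\{g\}$ lies in a single class. That class contains $b$, so it is $\cS_\theta$.

\paragraph{Part 2.}
For $h\in\cH$ and $\alpha>0$, let
\[
G_h(\alpha)=\pi_X(S_\alpha h)=v\,\alpha h(0)+\int x\int_0^{\alpha x}h(y)\,dy\,\nu(dx).
\]
This function is continuous and increases strictly from $0$ to a limit $G_h(\infty)\le\infty$. Let $I_h:(0,G_h(\infty))\to(0,\infty)$ be its inverse.

Take $0<\mu<G_h(\infty)$ and $g_t=\mu t+X_t$. For agent $h$, Lemma~\ref{lem:ito} shows that the derivative \eqref{eq:foc}, divided by $t$, tends to $\mu-G_h(\alpha)$. This limit is negative for large $\alpha$, which is possible only if $\PP(g_t<0)>0$ for all small $t$. So $\sigma g\in D_X$ for every $\sigma>0$, and
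\[
f_{CA}(h,\sigma g_t)\to I_h(\mu)/\sigma .
\]

Suppose that agents agree on $f_{CA}$ over $D_X$. Let $h,h'\in\cH$, and let $\mu,\mu'$ lie in the domains of both $I_h$ and $I_{h'}$. Then for all $\sigma>0$,
\[
I_h(\mu)/\sigma<I_h(\mu')\iff I_{h'}(\mu)/\sigma<I_{h'}(\mu').
\]
Hence $I_{h'}/I_h$ is constant on the common domain.

Apply this with $h'=h/z$, where $z>1$. Since $I_{h'}(\mu)=I_h(z\mu)$, there is a constant $C(z)$ with
\[
I_h(z\mu)=C(z)\,I_h(\mu)\qquad\text{for }0<\mu<G_h(\infty)/z .
\]
If $G_h(\infty)$ were finite, the left side would diverge as $\mu\uparrow G_h(\infty)/z$ while the right side stayed bounded. So $G_h(\infty)=\infty$. The identity now says that the increments of the continuous, strictly increasing function $x\mapsto\log I_h(e^x)$ do not depend on $x$. That function is therefore affine, and $I_h(\mu)=I_h(1)\mu^{1/\gamma}$ for some $\gamma>0$. The exponent does not depend on $h$, because $I_{h'}/I_h$ is constant.

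Inverting gives $\pi_X(S_\alpha h)=\alpha^\gamma\pi_X(h)$ for all $h\in\cH$, and hence for all $h\in\cC$. The measure $\pi_X/\pi_X([-1,1])$ lies in $\cK$, being a limit of profiles. By Lemma~\ref{lem:homog}, $\pi_X=\sigma^p\kappa_\theta=\pi_{\sigma L^\theta}$ for some type $\theta$ and some $\sigma>0$. Thus $X$ has the law of $\sigma L^\theta$. \qed

\end{document}
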